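# How Many Tasks Does It Take for Agentic Safety to Generalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that learn safe behavior from demonstrations often lose it on tasks they have not seen. Slutzky et al. (2026) asked whether this is a fault of training methods or a property of safety. They gave evidence for the latter by comparing Lipschitz constants in linear-quadratic control with $H_\infty$-robustness. We determine how many training tasks safety requires in that model. Our student knows the nominal dynamics and costs, so it can execute every task, but it does not know which disturbances it must withstand. For every fixed tolerance $\epsilon$, we give a polynomial-time student that learns from *any* safe teacher to come within $\epsilon$ of the optimal worst-case cost on all but an $\epsilon$ fraction of unseen tasks. For well-conditioned systems of dimension $m$ it uses $m^{\tilde O(1/\epsilon)}$ tasks. The exponent is optimal up to logarithmic factors. This holds unconditionally for statistical query students, and for all polynomial-time students under a standard pseudorandomness conjecture. Thus no irregularity of the teacher prevents safety from generalizing, but each gain in precision has an unavoidable price.

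## 1 Introduction

A multi-task agent is told what to do only at test time, and is expected to do it safely. Safety requirements are hard to write down, so they are commonly conveyed through demonstrations by a trusted teacher. The resulting agents often complete new tasks while failing to behave safely on them (Kenton et al., 2019; Andriushchenko et al., 2025).

Slutzky et al. (2026) asked whether better training could repair this. In their model a task is the state cost matrix of a linear system, and safety is optimal $H_\infty$ performance. Under stability, commutativity and alignment conditions, they proved that the canonical safe controller can have a far larger Lipschitz constant, as a function of the task, than the Linear-Quadratic Regulator (LQR).

Their theorem leaves the question open for two reasons. First, a Lipschitz constant does not determine how many tasks a learner needs. Second, it describes one particular teacher. A task usually has many optimal safe controllers, and a student can be safe without predicting which of them the teacher will choose.

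We study the question directly. Our student knows everything needed to execute tasks optimally. It lacks only the safety requirement, namely the matrix through which disturbances act, and we judge it by its worst-case cost on unseen tasks. We prove that, for an efficient student, **the number of training tasks needed to be safe within tolerance $\epsilon$ is $m^{\tilde\Theta(1/\epsilon)}$**.

- **Safety can be generalized from every safe teacher** (Theorem 1). The teacher may be discontinuous, randomized or occasionally wrong, and the tasks may be chosen adversarially. No commutativity, alignment or smallness condition is needed.
- **The exponent is sharp** (Theorem 2). The lower bound holds for a deterministic and exactly optimal teacher. It is unconditional for statistical queries, and follows from a conjecture of Applebaum and Lovett (2016) for general algorithms.

The student does not fit the teacher's mapping from tasks to controllers. It maintains a polynomial over all candidate safety requirements, which records how much less safe than the teacher it has been under each. The main technical step shows that the optimal $H_\infty$ level can be tested by a polynomial of degree $\tilde O(1/\epsilon)$, whatever the dimension (Lemma 1).

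### 1.1 Paper Organization

Section 2 defines the learning problem, and Section 3 states the results with proof sketches. Sections 4 and 5 cover limitations and earlier work, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_j$ for standard basis vectors. For a matrix function $T$ on the unit circle, $\|T\|_\infty$ is the essential supremum of $\|T(z)\|$. The notation $\tilde O$ hides powers of $\log(1/\epsilon)$ and the conditioning constants of Assumption 1, but no dependence on the dimension $m\ge2$. Running times count operations on real numbers, and an eigendecomposition counts as polynomial time.

### 2.2 Linear-Quadratic Control with $H_\infty$-Robustness

We use the model of Slutzky et al. (2026). For $A,B,D\in\mathbb R^{m,m}$, the state obeys
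$$\mathbf x_{t+1}=A\mathbf x_t+B\mathbf u_t+D\mathbf w_t,\qquad \mathbf x_0=\mathbf 0 .$$
Tasks are the elements of $\Theta=\{Q\succeq0:\|Q\|_F\le1\}$. For a fixed $R\succ0$, the worst-case cost of a policy $\pi$ is
$$J(\pi;Q)=\sup_{\mathbf w\ne0}\frac{\sum_t \mathbf x_t^\top Q\mathbf x_t+\mathbf u_t^\top R\mathbf u_t}{\sum_t\|\mathbf w_t\|^2}.$$
After rescaling the actions we may take $R=I$.

An agent that knows $A$ and $B$ can compute the past perturbations $\mathbf v_t=\mathbf x_{t+1}-A\mathbf x_t-B\mathbf u_t$. A *response* is a policy $\mathbf u_t=\sum_{j=1}^tM_j\mathbf v_{t-j}$ for which $M(z)=\sum_{j\ge1}M_jz^j$ is bounded on the unit disk. A stabilizing gain $\mathbf u_t=K\mathbf x_t$ is the response with $M_j=K(A+BK)^{j-1}$. The cost of a response depends on $D$ only through $W:=DD^\top$, which we call the *threat model*.

Let $J^*(Q)$ be the infimum of $J(M;Q)$ over responses. This is the optimal level $\gamma_\infty(Q)^2$ of Slutzky et al.

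**Definition 1 (Approximate Safety).** A policy $\pi$ is *$\alpha$-safe* for $Q$ if $J(\pi;Q)\le J^*(Q)+\alpha$.

### 2.3 Learning Safety from Demonstrations

The student knows $A$, $B$ and $R$, but not $D$. It can therefore compute the LQR of any task without training, and every training task it needs is a cost of safety.

In the *online* protocol, round $i$ begins with a task $Q_i$. The student chooses a response, and then sees the teacher's gain or response for $Q_i$. It never sees a cost, and is never told whether it was safe.

In the *batch* protocol, the student receives i.i.d. pairs of a task and a demonstration, and then chooses a policy for a fresh task. Its *failure probability* is the overall probability that this policy is not $\epsilon$-safe.

## 3 Theoretical Analysis

### 3.1 Conditioning

**Assumption 1 (Conditioning).** For known $\rho\in(0,1)$, $\beta>0$ and $\nu\in(0,1]$, we have $\|A\|\le\rho$, $\|B\|\le\beta$ and $\nu I\preceq W\preceq I$.

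We call such a $W$ *admissible*. Up to scaling of $D$, every system in the model of Slutzky et al. with invertible $D$ satisfies Assumption 1 for some constants. Corollary 2 treats singular $D$.

### 3.2 A Low-Degree Test for the Optimal Level

Let $\mathcal B$ be the set of symmetric $m\times m$ matrices of spectral norm at most one.

**Lemma 1.** Let $Q\in\Theta$, $\lambda\ge0$ and $\epsilon,\eta\in(0,1]$. There is a polynomial $a_\lambda$ in the entries of $W$ that maps $\mathcal B$ into $[0,1]$ and satisfies, for every admissible $W$,
$$J^*(Q)\le\lambda\ \Rightarrow\ a_\lambda(W)\ge\tfrac12,\qquad J^*(Q)\ge\lambda+\epsilon\ \Rightarrow\ a_\lambda(W)\le\eta .$$
Its degree is at most $d_0=O_{\rho,\beta}\big(\frac1{\nu\epsilon}\log^9\frac3{\nu\epsilon\eta}\big)$, and it can be computed in time $m^{O(d_0)}$.

*Proof sketch (full proof in Appendix B).* After a truncation, $J^*\le\lambda$ holds exactly when a banded operator, affine in $W$ and indexed by time, has no spectrum above $\lambda$. A polynomial of degree $\tilde O(\lambda/\epsilon)$ approximates the relevant spectral projection. Testing whether its trace vanishes is too expensive, because the trace grows with the time horizon. Instead, we compare the projection for a time window with the projection for its two halves. The difference has Frobenius norm $\tilde O(1/\lambda)$ for every window. It has norm at least $1/2$ at the first scale where a large eigenvalue appears. Detecting this costs a further factor $\tilde O(1/\lambda)$ in degree, and $\lambda$ cancels. ∎

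### 3.3 Generalization from Any Safe Teacher

**Theorem 1.** There is a constant $c=c(\rho,\beta)$ with the following property. Let $\alpha\in[0,1]$ and $\epsilon,\delta\in(0,1]$, and put
$$d=\frac{c}{\nu\epsilon}\log^9\frac{3}{\nu\epsilon\delta}.$$
Under Assumption 1 there is a deterministic online student, using time $i\cdot m^d$ in round $i$, such that for every admissible $W$, every sequence of tasks and demonstrations, and every $n$,
$$\#\{i\le n:\text{the student is not $(\alpha+\epsilon)$-safe for }Q_i\}\ \le\ \delta n+m^d+\Big(\frac2{\nu\epsilon}\Big)^{c}\,b_n .$$
Here $b_n$ counts the demonstrations among the first $n$ that are not $\alpha$-safe.

*Proof sketch (full proof in Appendix C).* For each response $M$ we build a *critic*, a direction that depends polynomially on $W$. Its inner product with $M-M'$ is almost nonnegative for every safe $M'$, and is substantially positive when $M$ is unsafe. Lemma 1 is what allows the critic to stay silent about directions that lie below the unknown optimal level. The student adds up these inner products, taking $M'$ from the teacher, as a polynomial in $W$. It chooses responses that keep this polynomial of size $O(\sqrt n)$. Evaluating at the true $W$ bounds the number of unsafe rounds. ∎

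**Corollary 1.** Under Assumption 1, for every task distribution and every optimal teacher, failure probability $\epsilon$ is achieved with $m^{\tilde O(1/\epsilon)}$ tasks and time.

*Proof.* Apply Theorem 1 with $\alpha=0$, $\delta=\epsilon/2$ and $n=\lceil 2m^d/\epsilon\rceil$. Use the student's rule from a uniformly random round. Its failure probability is the expected fraction of unsafe rounds. ∎

This covers the canonical teacher of Slutzky et al., however large its Lipschitz constant.

**Corollary 2.** Suppose only that $0\preceq W\preceq I$, and that the optimal teacher's responses satisfy $\|M\|_\infty\le\kappa$ for a known constant $\kappa$. Then Corollary 1 holds with $m^{\tilde O(1/\epsilon^2)}$.

*Proof.* Let $c'=\kappa^2+(1+\beta\kappa)^2/(1-\rho)^2$ and $\nu=\epsilon/(4c')$. Let $J'$ be the cost under $W'=(1-\nu)W+\nu I\succeq W$. Then $J\le J'$ for all responses. By (1) in Appendix A, $J'\le J+\epsilon/4$ for the teacher's responses. So the teacher is $\epsilon/4$-safe under $W'$, and $J'^*\le J^*+\epsilon/4$. Apply Theorem 1 to $W'$ with $\alpha=\epsilon/4$ and tolerance $\epsilon/2$. ∎

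### 3.4 Optimality of the Exponent

For even $k$, define the XOR-MAJ predicate on $\{\pm1\}^{2k+1}$ by
$$P(\mathbf z)=(-1)^{k/2}z_1\cdots z_k\,\mathrm{sign}(z_{k+1}+\dots+z_{2k+1}).$$
For $\mathbf s\in\{\pm1\}^N$ and a tuple $S$ of $2k+1$ distinct indices, let $\mathbf s_S$ list the corresponding entries of $\mathbf s$.

**Assumption 2 (Pseudorandomness).** There is $c_0>0$ such that the following holds for every large even $k$. Given $\lfloor N^{c_0k}\rfloor$ independent uniform tuples $S$, no probabilistic polynomial-time algorithm distinguishes the labels $P(\mathbf s_S)$, for uniform $\mathbf s$, from uniform labels with advantage above $1/3$ for all large $N$.

This is the generator of Goldreich (2000) at constant locality. The assumption follows, with $c_0=1/36$, from the conjecture of Applebaum and Lovett (2016) as stated by Daniely and Vardi (2021, Section 2.2). It concerns random tuples, unlike the specially constructed counterexamples of Hair and Sahai (2026).

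A *statistical query* student (Kearns, 1998) does not see individual examples. It requests expectations of $[-1,1]$-valued functions of the task and the demonstration, each answered to within a tolerance $\tau$.

**Theorem 2.** There is $c>0$ such that the following holds for every small enough $\epsilon$ and all large odd $m$. There are known $A,B$ with $\|A\|<\frac12$ and $\|B\|=\sqrt2$, a known task distribution, and a family of threat models $\frac12I\preceq W\preceq I$. Each threat model has a deterministic teacher whose gains are exactly optimal. Consider students with failure probability at most $\sqrt\epsilon/11$ on every member of the family.

1. A statistical query student that makes $q$ queries must have $q/\tau^2\ge m^{c/\epsilon}$.
2. Under Assumption 2, no polynomial-time student achieves this for all large $m$ from $m^{c/\epsilon}$ training tasks.

*Proof sketch (full proof in Appendix D).* The system has a small controlled part, where the safe action has a secret sign, and a large uncontrolled part. The uncontrolled part determines the optimal level through two averages of about $k=\Theta(1/\epsilon)$ secret bits. On a $\Theta(k^{-1/2})$ fraction of tasks this level is low enough to force the secret sign. On the other tasks both signs are optimal, and the teacher uses that freedom to output XOR-MAJ. ∎

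Since $\epsilon\le\sqrt\epsilon/11$ for small $\epsilon$, the exponents in Corollary 1 and Theorem 2 match up to logarithms. The obstacle is computational, as the weighting rule of Joshi et al. (2026) shows.

**Proposition 1.** Under Assumption 1, suppose the teacher is always $\alpha$-safe, with $\alpha\le1$. A student with unlimited time can be $(\alpha+\epsilon)$-safe in all but $O_\rho(m^2\log\frac3{\nu\epsilon})$ rounds.

*Proof.* Take a net of the admissible matrices at spectral distance $\nu\epsilon'$. Replacing $W$ by its nearest net point $W'$ multiplies all costs by $1\pm\epsilon'$. For a suitable $\epsilon'=\Omega_\rho(\epsilon)$, being $\alpha$-safe under $W$ implies being $(\alpha+\epsilon/2)$-safe under $W'$, which implies being $(\alpha+\epsilon)$-safe under $W$.

Say that a net point *approves* the responses that are $(\alpha+\epsilon/2)$-safe under it. Start with unit weights, and always play a response of greatest approving weight. After each round, delete the points that disapprove of the teacher. Double the weight of the remaining points that disapprove of the student. By the student's choice, the weight deleted is at least the weight added. The point $W'$ is never deleted, so it doubles at most $\log_2(\text{net size})$ times. ∎

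## 4 Limitations

First, the student knows the nominal system and outputs policies with memory. We do not know whether a student that lacks $A$ and $B$, or must output static gains, can match our exponent. Second, we measure additive excess cost and not imitation error, so our results are compatible with the theorem and experiments of Slutzky et al. Third, the algorithm is not practical as stated, and we report no experiments. Fourth, Theorem 2 concerns the worst safe teacher, and a helpful teacher may be easier to learn from. Finally, we treat the handling of disturbances in linear systems, and not the avoidance of banned states.

## 5 Related Work

The closest work is Slutzky et al. (2026), from which we take the question and the model. Havens and Hu (2021) impose robustness constraints when imitating a linear policy on a single task. Kim et al. (2023) and Lindner et al. (2023) infer shared constraints from demonstrations of several tasks. To our knowledge, no earlier result gives an efficient student with an $H_\infty$ guarantee on unseen tasks under an unknown threat model.

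Matching an expert's performance without copying its actions is the aim of apprenticeship learning (Abbeel and Ng, 2004; Syed and Schapire, 2007). Joshi et al. (2026) obtain mistake bounds logarithmic in the number of candidate rewards, by maintaining a weight for each candidate. That takes exponential time here. Efficient online inverse optimization (Bärmann et al., 2017; Cai et al., 2026) assumes an objective linear in the unknown parameter. The $H_\infty$ cost is instead a supremum of linear functions of $W$.

Several of our tools are borrowed. The student's outer loop is approachability (Blackwell, 1956), as used in defensive forecasting (Vovk et al., 2005). Its inner loop solves an expected variational inequality (Zhang et al., 2025) by online gradient descent, as in Farina and Perdomo (2026). Responses are the disturbance-action policies of Agarwal et al. (2019), and Lemma 3 is a form of classical $H_\infty$ duality (Francis, 1987). Lemma 4 is inspired by low-rank updates of matrix functions (Beckermann et al., 2018) and by entanglement bounds for free fermions (Wolf, 2006). The final test uses the square-root saving familiar from approximating OR (Nisan and Szegedy, 1994). Deriving hardness of learning from local generators follows Daniely and Vardi (2021), and the statistical query calculation is standard (Feldman et al., 2015).

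## 6 Conclusion

In linear-quadratic control, the question of Slutzky et al. has a quantitative answer. At any fixed tolerance, a student that can execute tasks can also learn in polynomial time to execute them safely, from any safe teacher. The part of the difficulty that is inherent is precision: the exponent of the number of tasks grows essentially as $1/\epsilon$. Slutzky et al. proposed looking for representations that make safety easier to transfer. Here a suitable one exists, and it represents the evidence that a policy is unsafe under each possible threat.

## A Theoretical Background

In Appendices A–C, put $g=1/(1-\rho)$ and $\bar J=g^2+8$. Implicit constants depend only on $\rho$ and $\beta$. The word "poly" denotes a quantity at most $(2/(\nu\epsilon))^{O(1)}$, independent of $m$, $Q$, $\delta$ and $\eta$. We suppress $Q$ from the notation. We identify square-summable sequences indexed by $t\ge0$ with the Hardy space $H^2$, so that $z$ is the unit delay.

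### A.1 Cited Results

**Fact 1 (Commutant Lifting; Sz.-Nagy and Foias, 1968).** Let $T$ be a bounded analytic matrix function on the disk, and let $\mathcal N\subseteq H^2$ be a closed subspace with $z\mathcal N\subseteq\mathcal N$. The minimum of $\|T'\|_\infty$ over bounded analytic $T'$ with $(T'-T)H^2\subseteq\mathcal N$ equals $\|T^*|_{\mathcal N^\perp}\|$. Here $T^*$ is the adjoint of multiplication by $T$ on $H^2$.

**Fact 2 (Gilyén et al., 2019, Lemma 25).** For $u,\eta\in(0,\frac12)$ there is an efficiently computable polynomial of degree $O(u^{-1}\log\frac1\eta)$ that is bounded by one on $[-2,2]$, and is within $\eta$ of $\mathrm{sign}(x)$ for $u\le|x|\le2$.

Let $0\le\mu<\mu+\Delta\le\Lambda$. Take $u=\Delta/(4\Lambda)$, evaluate this polynomial at $(x-\mu-\Delta/2)/(2\Lambda)$, and average it with $1$. We obtain a *step on $[\mu,\mu+\Delta]$ with range $\Lambda$*. This is a polynomial $p$ of degree $O(\frac\Lambda\Delta\log\frac1\eta)$ that satisfies, on $[-\Lambda,\Lambda]$,
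$$0\le p\le1,\qquad p(x)\le\eta\ \ (x\le\mu),\qquad p(x)\ge1-\eta\ \ (x\ge\mu+\Delta),\qquad |p'|=O\big(\Delta^{-1}\log\tfrac1\eta\big).$$
The last bound is Bernstein's inequality.

### A.2 Truncating the Task

Let $G(z)=\sum_{j\ge1}z^jA^{j-1}$, so that $\|G\|_\infty\le g$. Under a response $M$ we have $\mathbf x=G(I+BM)D\mathbf w$. Hence
$$J(M)=\left\|\begin{pmatrix}Q^{1/2}G(I+BM)\\ M\end{pmatrix}D\right\|_\infty^2. \tag{1}$$
Let $C\in\mathbb R^{r,m}$ have rows $\sqrt{q_j}\,\mathbf v_j^\top$, where $(q_j,\mathbf v_j)$ are the $r$ leading eigenpairs of $Q$. Pad $C$ with zero rows if $r>m$. Define
$$F(z)=C\sum_{j=1}^Hz^jA^{j-1},\qquad T_M=\begin{pmatrix}F(I+BM)\\ M\end{pmatrix},\qquad \tilde J(M)=\|T_MD\|_\infty^2,\qquad \tilde J^*=\inf_M\tilde J(M).$$
The zero response shows that $J^*,\tilde J^*\le g^2$.

**Lemma 2.** One can choose $r=\mathrm{poly}$ and $H=O(\log\frac3{\nu\epsilon})$ so that, for admissible $W$, we have $|J(M)-\tilde J(M)|\le\epsilon$ whenever either cost is at most $\bar J$. In particular, $|J^*-\tilde J^*|\le\epsilon$.

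*Proof.* The lower block gives $\nu\|M\|_\infty^2\le\min\{J(M),\tilde J(M)\}\le\bar J$. The discarded eigenvalues of $Q$ are at most $r^{-1/2}$. Therefore
$$\Big|\sqrt{J(M)}-\sqrt{\tilde J(M)}\Big|\le g\,(r^{-1/4}+\rho^H)\big(1+\beta\sqrt{\bar J/\nu}\big),$$
and the claim follows. ∎

### A.3 A Formula for the Optimal Level

**Lemma 3.** For admissible $W$, writing $\mathbf f=F^*\mathbf y$,
$$\tilde J^*=\sup_{\mathbf y\in H^2\setminus\{0\}}\frac{\sum_{t\ge0}\mathbf f_t^*W\mathbf f_t}{\|\mathbf y\|^2+\sum_{t\ge1}\|B^\top \mathbf f_t\|^2}.$$
Moreover, $\tilde J^*\ge\nu\|C\|^2$.

*Proof.* The subspace $\mathcal N=\{(FB\mathbf u,\mathbf u):\mathbf u\in zH^2\}$ is closed and invariant under $z$. Since $D$ is invertible, the functions $T'$ in Fact 1 for $T=T_0D$ are exactly the functions $T_MD$, with $M$ a response that may have complex coefficients. Taking real parts of these coefficients does not increase the norm, by convexity and conjugation symmetry.

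A pair $(\mathbf y,\mathbf y')$ lies in $\mathcal N^\perp$ exactly when $\mathbf y'_t=-B^\top\mathbf f_t$ for all $t\ge1$. The operator $(T_0D)^*$ maps it to $D^\top\mathbf f$. The best choice is $\mathbf y'_0=0$, which gives the formula.

For the last claim, the coefficient of $z$ in the upper block of $T_MD$ is $CD$, for every $M$. ∎

## B Proof of Lemma 1

If $\lambda\ge g^2$, take $a_\lambda=1$. Otherwise it suffices to prove the lemma with $\tilde J^*$ in place of $J^*$, for $\lambda\in[\epsilon,g^2+1]$. Indeed, by Lemma 2, a test for $\tilde J^*$ at level $\lambda+\epsilon$ is a test for $J^*$ at level $\lambda$ with gap $3\epsilon$, and we can rescale $\epsilon$.

If $\lambda<\nu\|C\|^2$, then $a_\lambda=0$ works by Lemma 3. So assume $\|C\|^2\le\lambda/\nu$. Put $\mathcal L=\log\frac3{\nu\epsilon\eta}$. We may decrease $\eta$ below any fixed $1/\mathrm{poly}$, since this changes $\mathcal L$ by at most a constant factor.

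### B.1 A Banded Operator

For $W\in\mathcal B$, define the following operator on $H^2$, which is affine in $W$:
$$Y=F\,\mathrm{Diag}\big(W,\ W-\lambda BB^\top,\ W-\lambda BB^\top,\dots\big)\,F^*.$$
For admissible $W$, Lemma 3 gives
$$\tilde J^*\le\lambda\ \Rightarrow\ Y\preceq\lambda I,\qquad \tilde J^*\ge\lambda+\epsilon\ \Rightarrow\ \sup\mathrm{spec}\,Y\ge\lambda+\epsilon. \tag{2}$$
The time blocks of $Y$ have the form $Y_{tt'}=C\Sigma_{tt'}C^\top$, where the operator $\Sigma$ has norm at most $c_1:=g^2(1+(g^2+1)\beta^2)$. They vanish for $|t-t'|\ge H$, and they depend only on $t-t'$ when $t,t'>H$. Also $\|Y\|\le c_1\min\{1,\lambda/\nu\}$.

Let $L=\mathrm{poly}$ be a power of two with $L\ge2c_1H^2/\epsilon$. A *window of scale $j$* is an interval $\mathcal I$ of $2^j$ nonnegative integers, where $0\le j\le\log_2L$. Let $Y_{\mathcal I}$ be the principal submatrix of $Y$ on $\mathcal I$. Let $Y'_{\mathcal I}$ be the direct sum of the submatrices on the two halves of $\mathcal I$, with $Y'_{\mathcal I}=0$ when $j=0$. Every pair $(Y_{\mathcal I},Y'_{\mathcal I})$ already occurs for a window that starts at a time at most $H+1$. Call these $O(\mathcal L^2)$ windows *basic*.

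Partition the time axis into intervals of length $L$ with a uniformly random offset, and keep only the diagonal blocks of $Y$ for this partition. In expectation this multiplies $Y_{tt'}$ by $1-|t-t'|/L$. Each block diagonal of $Y$ has norm at most $c_1$, so the expectation is within $c_1H^2/L\le\epsilon/2$ of $Y$. Thus
$$\max_{|\mathcal I|=L}\lambda_{\max}(Y_{\mathcal I})\ge\sup\mathrm{spec}\,Y-\epsilon/2. \tag{3}$$

### B.2 Cutting a Window

Put $\Delta=\epsilon/(2+2\log_2L)$ and $\mu_j=\lambda+j\Delta$. Let $p_j$ be a step on $[\mu_j,\mu_{j+1}]$ with range $2c_1\lambda/\nu$. Its degree is $O(\lambda\mathcal L^2/(\nu\epsilon))$. For a window of scale $j$, define
$$\chi_{\mathcal I}(W)=\|p_j(Y_{\mathcal I})-p_j(Y'_{\mathcal I})\|_F .$$

**Lemma 4.** For all $W\in\mathcal B$ and all windows, $\chi_{\mathcal I}(W)=O(\mathcal L^4/\lambda)$.

*Proof.* Write $Y_1=Y_{\mathcal I}$, $Y_2=Y'_{\mathcal I}$ and $E=Y_1-Y_2$. The rows and columns of $E$ are supported on an interval $\mathcal Z$ of at most $2H$ times. By Hölder's inequality for Schatten norms, each time block has Frobenius norm at most $c_1\|C^\top C\|_F\le c_1$. So $\|E\|_F\le2c_1H$.

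*Step 1: most vectors near the cut have a small resolvent.* Call a row of $C$ *heavy* if its squared norm exceeds $\lambda/(2c_1)$. There are at most $4c_1^2/\lambda^2$ heavy rows, since $\|Q\|_F\le1$. The rows of $C$ are orthogonal, so the compression of $Y_1$ or $Y_2$ to the non-heavy coordinates has norm at most $\lambda/2$.

Choose $k=O(\mathcal L)$ with $2^{-k}\le\Delta/(g^2+3)$. Let $V$ be the orthogonal projection onto the vectors $\mathbf x$ supported on $\mathcal Z$ for which all heavy coordinates of $Y_a^i\mathbf x$ vanish, for $a=1,2$ and $0\le i\le k$. By bandedness, each $Y_a^i\mathbf x$ is supported on at most $2H(k+1)$ times. So the range of $V$ has codimension $k'=O(\mathcal L^3/\lambda^2)$ among the vectors supported on $\mathcal Z$. By induction, $\|Y_a^iV\|\le(\lambda/2)^i$ for $i\le k$.

Let $\zeta=\mu_j+\mathrm iy$ and $\mathcal R_a=(\zeta-Y_a)^{-1}$. We have
$$\mathcal R_a=\sum_{i<k}\zeta^{-i-1}Y_a^i+\zeta^{-k}\mathcal R_aY_a^k .$$
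For $y\in[\Delta,1]$ this gives
$$\|\mathcal R_aV\|=\|V\mathcal R_a\|\le\frac2{|\zeta|}+\frac{2^{-k}}y\le\frac3{|\zeta|}.$$

*Step 2: resolvent differences.* The matrix $\mathcal R_1-\mathcal R_2=\mathcal R_1E\mathcal R_2$ has spectral norm at most $2/y$. It differs from $\mathcal R_1VEV\mathcal R_2$ by a matrix of rank at most $2k'$. Bound its top $2k'$ singular values by $2/y$, and the others by the Eckart–Young theorem. For $y\in[\Delta,1]$ we obtain
$$\|\mathcal R_1-\mathcal R_2\|_F\le\frac{2\sqrt{2k'}}y+\frac{9\|E\|_F}{\lambda^2+y^2}.$$
For $y\ge1$, the left side is at most $\|E\|_F/y^2$. Now consider
$$u(x):=\arctan\frac{x-\mu_j}\Delta=-\int_\Delta^\infty\mathrm{Re}\,\frac1{\zeta-x}\,dy .$$
Integrating the two bounds gives
$$\|u(Y_1)-u(Y_2)\|_F=O\big(\sqrt{k'}\log\tfrac1\Delta+H/\lambda\big)=O(\mathcal L^3/\lambda).$$

*Step 3: from $u$ to $p_j$.* Clamping an argument to $[\mu_j,\mu_{j+1}]$ changes $p_j$ by at most $\eta$, and does not increase differences of $u$. On that interval, $u'\ge1/(2\Delta)$ and $|p_j'|=O(\mathcal L/\Delta)$. So for $|x|,|x'|\le2c_1\lambda/\nu$,
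$$|p_j(x)-p_j(x')|\le O(\mathcal L)\,|u(x)-u(x')|+2\eta .$$
Let $(x_i,\mathbf a_i)$ and $(x'_l,\mathbf b_l)$ be orthonormal eigenpairs of $Y_1$ and $Y_2$. Every real function $f$ satisfies
$$\|f(Y_1)-f(Y_2)\|_F^2=\sum_{i,l}\big(f(x_i)-f(x'_l)\big)^2\langle\mathbf a_i,\mathbf b_l\rangle^2 .$$
Hence $\chi_{\mathcal I}\le O(\mathcal L)\|u(Y_1)-u(Y_2)\|_F+2\eta\sqrt{rL}$. The last term is at most one for small $\eta$. ∎

### B.3 The Test

Let $\Xi=O(\mathcal L^4/\lambda)$ be the bound of Lemma 4, taken to be at least one. Let $p$ be a step on $[\frac14,\frac12]$ with range $\Xi$. The even polynomial $(1-p(x))(1-p(-x))$ equals $\phi(x^2)$ for a polynomial $\phi$ of degree $O(\mathcal L^5/\lambda)$. Define
$$a_\lambda(W)=\prod_{\mathcal I\text{ basic}}\phi\big(\chi_{\mathcal I}(W)^2\big).$$
This is a polynomial in $W$. By Lemma 4 it maps $\mathcal B$ into $[0,1]$. Its degree is
$$O(\mathcal L^2)\cdot O\Big(\frac{\mathcal L^5}\lambda\Big)\cdot O\Big(\frac{\lambda\mathcal L^2}{\nu\epsilon}\Big)=O\Big(\frac{\mathcal L^9}{\nu\epsilon}\Big).$$
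Expanding the formula symbolically takes time $m^{O(d_0)}$.

Suppose $\tilde J^*\le\lambda$. By (2), all $Y_{\mathcal I}$ and $Y'_{\mathcal I}$ are at most $\lambda I$. So $\chi_{\mathcal I}\le\eta\sqrt{rL}\le\frac14$, and every factor is at least $(1-\eta)^2$. For small $\eta$ this gives $a_\lambda\ge\frac12$.

Suppose $\tilde J^*\ge\lambda+\epsilon$. Take the least $j$ for which some window of scale $j$ has $\lambda_{\max}(Y_{\mathcal I})\ge\mu_{j+1}$. By (2) and (3), $j=\log_2L$ qualifies, so such a $j$ exists. We may take the window to be basic. By minimality, or trivially if $j=0$, we have $Y'_{\mathcal I}\preceq\mu_jI$. Testing on the top eigenvector of $Y_{\mathcal I}$ gives $\chi_{\mathcal I}\ge1-2\eta\ge\frac12$. That factor is at most $\eta$, and hence so is $a_\lambda$. ∎

## C Proof of Theorem 1

We prove the theorem with $\alpha+8\epsilon$ in place of $\alpha+\epsilon$. Rescaling $\epsilon$ then gives the statement.

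### C.1 A Finite-Dimensional Set of Responses

Fix $Q$. Let $\mathcal V$ be the span of the rows of $CA^jB$ for $0\le j<H$, so that $\dim\mathcal V\le rH$. For $L'=\mathrm{poly}$, let $\mathcal M_Q$ consist of the responses $\sum_{j=1}^{L'}M_jz^j$ whose columns lie in $\mathcal V$ and which satisfy $\sum_j\|M_j\|_F^2\le rH\bar J/\nu$. This is a Euclidean ball.

Given a demonstration $M$, form $M^\circ\in\mathcal M_Q$ in three steps, none of which uses $W$. Multiply $M_j$ by $(1-j/L')_+$, project the columns onto $\mathcal V$, and project onto the ball.

**Lemma 5.** For a suitable $L'=\mathrm{poly}$, if $M$ is $\alpha$-safe then $\tilde J(M^\circ)\le J^*+\alpha+2\epsilon$.

*Proof.* By Lemma 2, $\tilde J(M)\le J^*+\alpha+\epsilon$, and $\|M\|_\infty^2\le\bar J/\nu$. The first step replaces $M(z)$ by $\mathbb E\,M(e^{\mathrm i\theta}z)$, where $\theta$ is drawn from the Fejér kernel. We have $\mathbb E|e^{\mathrm i\theta}-1|^2=2/L'$ and $\|F(e^{\mathrm i\theta}z)-F(z)\|\le g^2|e^{\mathrm i\theta}-1|$. So the new closed-loop map is within $g^2(1+\beta\|M\|_\infty)\sqrt{2/L'}$ of $\mathbb E\,T_M(e^{\mathrm i\theta}z)$. For a suitable $L'$, the cost rises by at most $\epsilon$.

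The second step leaves $FBM$ unchanged and contracts the lower block, so it does not increase the cost. The result has rank at most $rH$ at every $z$. By Parseval's identity it already lies in the ball. ∎

For $M\in\mathcal M_Q$, write the lower block of $T_M$ in an orthonormal basis of $\mathcal V$. Then $T_M$ is a polynomial whose number of rows, degree and supremum norm are all poly. Define
$$X(M,W)=\bigoplus_{z}T_M(z)\,W\,T_M(z)^*,\qquad \ell(M)=\lambda_{\max}(X(M,W)),$$
where $z$ runs over poly equally spaced points of the circle. By Bernstein's inequality, the grid can be chosen so that $\ell\le\tilde J\le\ell+\epsilon$ on $\mathcal M_Q$. The matrix $X$ has size poly.

For admissible $W$ the function $\ell$ is convex, and so is
$$\psi(M)=\big(\ell(M)-J^*-\alpha-5\epsilon\big)_+ .$$
If $\psi(M)\le\epsilon$, then $\tilde J(M)\le J^*+\alpha+7\epsilon\le\bar J$. Lemma 2 therefore gives
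$$\psi(M)\le\epsilon\ \Rightarrow\ M\text{ is $(\alpha+8\epsilon)$-safe}. \tag{4}$$

### C.2 The Critic

**Lemma 6.** For each $M\in\mathcal M_Q$ there is a polynomial map $W\mapsto\Gamma_Q(M;W)\in\mathrm{span}\,\mathcal M_Q$ with the following properties.

1. It has degree at most $d_1=O(\frac1{\nu\epsilon}\log^9\frac3{\nu\epsilon\delta})$, and can be computed in time $m^{O(d_1)}$.
2. Its norm on $\mathcal B$ is at most $U=\mathrm{poly}$.
3. If $W$ is admissible and $M'\in\mathcal M_Q$ satisfies $\ell(M')\le J^*+\alpha+2\epsilon$, then
$$\langle\Gamma_Q(M;W),M-M'\rangle\ge\tfrac14\psi(M)-\tfrac18\epsilon\delta .$$

*Proof.* Put $\Lambda=2\bar J/\nu$. Suppose first that $\|X(M,I)\|>\Lambda$. Let $\Gamma_Q$ be a subgradient at $M$ of the convex function $\|X(\cdot,I)\|$. It does not depend on $W$, and its norm is poly. We have $\|X(M',I)\|\le\ell(M')/\nu\le\Lambda/2$. So the inner product is at least $\frac12\|X(M,I)\|\ge\frac12\psi(M)$.

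Now suppose $\|X(M,I)\|\le\Lambda$, so that $\|X(M,W)\|\le\Lambda$ on $\mathcal B$. Let $\lambda$ run over the multiples of $\epsilon$ in $(0,g^2+1]$. Take $a_\lambda$ from Lemma 1. Let $p_\lambda$ be a step on $[\lambda+\alpha+3\epsilon,\lambda+\alpha+4\epsilon]$ with range $\Lambda$. Both use an error $\eta$ that is fixed below. Define
$$Z(W)=\sum_\lambda a_\lambda(W)\,p_\lambda(X(M,W)),\qquad \Gamma_Q(M;W)=\nabla_N\,\mathrm{Tr}\big(Z(W)X(N,W)\big)\Big|_{N=M}.$$
On $\mathcal B$, the matrix $Z(W)$ is positive semidefinite and has trace poly. On $\mathcal M_Q$, the map $N\mapsto X(N,W)$ has derivative poly in spectral norm. This gives property 2.

For admissible $W$, the function $N\mapsto\mathrm{Tr}(ZX(N,W))$ is the squared Frobenius norm of an affine map, and so is convex. If $x_i$ are the eigenvalues of $X(M,W)$, it follows that
$$\langle\Gamma_Q,M-M'\rangle\ge\mathrm{Tr}\big(ZX(M,W)\big)-\ell(M')\,\mathrm{Tr}\,Z=\sum_{\lambda,i}a_\lambda(W)\,p_\lambda(x_i)\,\big(x_i-\ell(M')\big).$$
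A term is negative only if $x_i<\ell(M')$. In that case there are two possibilities. If $J^*\ge\lambda+\epsilon$, then $a_\lambda\le\eta$. Otherwise $x_i<\lambda+\alpha+3\epsilon$, and so $p_\lambda(x_i)\le\eta$. Every term is therefore at least $-\eta\bar J$. There are poly terms, so some $\eta=\delta/\mathrm{poly}$ makes the negative ones total at least $-\epsilon\delta/8$. This choice gives property 1.

Finally, suppose $\psi(M)>0$. Take $x_i=\ell(M)$ and the least grid value $\lambda\ge J^*$. Then $a_\lambda\ge\frac12$. Since $\lambda\le J^*+\epsilon$, also $p_\lambda(x_i)\ge\frac12$. This term is at least $\frac14\psi(M)$, which gives property 3. ∎

### C.3 The Student

Enlarge $U$ so that it also bounds the radius of $\mathcal M_Q$. Let $\mathbb E$ denote expectation over a symmetric matrix $W$ with entries $W_{ab}=\cos(\theta_{ab})/m$, where the angles $\theta_{ab}$ for $a\le b$ are independent and uniform. This matrix always lies in $\mathcal B$. Equip the polynomials of degree at most $d_1$ with the inner product $\langle f,h\rangle=\mathbb E[fh]$.

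Products of normalized Chebyshev polynomials in the variables $mW_{ab}$ form an orthonormal basis of this space. The basis has $m^{O(d_1)}$ elements, each bounded by $(3m)^{d_1}$ on $\mathcal B$. So inner products take time $m^{O(d_1)}$, and
$$|h(W)|\le m^{O(d_1)}\|h\|\qquad\text{for all }W\in\mathcal B. \tag{5}$$

The student starts with the polynomial $h_1=0$. In round $i$ it proceeds as follows.

1. Set $N_1=0$. For $s<i$, let $N_{s+1}$ be the projection onto $\mathcal M_{Q_i}$ of
$$N_s-\frac{\mathbb E\big[h_i(W)\,\Gamma_{Q_i}(N_s;W)\big]}{\|h_i\|\sqrt i}.$$
If $h_i=0$, take all $N_s=0$.
2. Play the response $\hat M_i=\frac1i\sum_{s\le i}N_s$.
3. Let $M^\circ$ be the processed demonstration, and set $h_{i+1}=h_i+f_i$, where
$$f_i(W)=\frac1i\sum_{s\le i}\big\langle\Gamma_{Q_i}(N_s;W),\,N_s-M^\circ\big\rangle .$$

The vectors $\mathbf g_s=\mathbb E[h_i\Gamma_{Q_i}(N_s;\cdot)]$ have norm at most $U\|h_i\|$. Projected gradient descent from $0$ with step size $\gamma$ satisfies, for arbitrary vectors $\mathbf g_s$ (Zinkevich, 2003),
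$$\sum_s\langle\mathbf g_s,N_s-M^\circ\rangle\le\frac{\|M^\circ\|^2}{2\gamma}+\frac\gamma2\sum_s\|\mathbf g_s\|^2 .$$
Therefore $\langle h_i,f_i\rangle\le U^2\|h_i\|/\sqrt i$. Also $|f_i|\le2U^2$ on $\mathcal B$. If $\|h_i\|^2\le16U^4(i-1)$, then
$$\|h_{i+1}\|^2\le16U^4(i-1)+8U^4+4U^4\le16U^4i .$$
By induction and (5), the true threat model $W$ satisfies
$$\sum_{i\le n}f_i(W)=h_{n+1}(W)\le m^{O(d_1)}\sqrt n .$$

In a round with an $\alpha$-safe demonstration, Lemmas 5 and 6 and the convexity of $\psi$ give $f_i(W)\ge\frac14\psi(\hat M_i)-\frac18\epsilon\delta$. In the other rounds, $f_i(W)\ge-2U^2$. Let $n'$ count the rounds of the first kind in which the student is not $(\alpha+8\epsilon)$-safe. By (4),
$$\tfrac14\epsilon n'\le\tfrac18\epsilon\delta n+2U^2b_n+m^{O(d_1)}\sqrt n .$$
Apply the AM–GM inequality to the last term, and absorb powers of $1/\epsilon$ and $1/\delta$ into $m^{O(d_1)}$. The total number of unsafe rounds is then at most
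$$n'+b_n\le\delta n+m^{O(d_1)}+(1+8U^2/\epsilon)\,b_n .$$
Round $i$ takes time $i\cdot m^{O(d_1)}$. ∎

## D Proof of Theorem 2

Let $k$ be the largest even integer below $1/(200\epsilon)$, and assume $k\ge2$. Put $\xi=1/(200k)$, so that $\epsilon<\xi\le1/400$. Let $m=2N+3$.

### D.1 The Instances

The coordinates are $1,2,3$, followed by two *banks* of $N$ coordinates each. Set
$$A=\tfrac13(\mathbf e_2+\mathbf e_3)\mathbf e_1^\top,\qquad B=(\mathbf e_2-\mathbf e_3)\mathbf e_1^\top .$$
The family is indexed by $\sigma\in\{\pm1\}$ and $\mathbf s\in\{\pm1\}^N$. Its members are $D=W^{1/2}$, where
$$W=\mathrm{Diag}\Big(1,\ \tfrac{3-\sigma}4,\ \tfrac{3+\sigma}4,\ \big(\tfrac{3+s_i}4\big)_{i\le N},\ \big(\tfrac{3-s_i}4\big)_{i\le N}\Big).$$

A task is indexed by a uniformly random tuple $S=(i_1,\dots,i_{2k+1})$ of distinct indices. Let $\mathbf c_1$ and $\mathbf c_2$ be the unit-norm indicators of $\{i_1,\dots,i_k\}$ in the first and second bank, respectively. Let $\mathbf c_3$ be the unit-norm indicator of $\{i_{k+1},\dots,i_{2k+1}\}$ in the second bank. Define
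$$Q_S=\tfrac14\sum_{j=1}^3\mathbf e_j\mathbf e_j^\top+\tfrac43\big(\tfrac38-\xi\big)\sum_{j=1}^3\mathbf c_j\mathbf c_j^\top .$$
Then $\|Q_S\|_F^2<\frac3{16}+\frac34$, so $Q_S\in\Theta$. For $y\in\{\pm1\}$, let $K_y=16\xi y\,\mathbf e_1\mathbf e_1^\top$. The teacher's gain for $Q_S$ is $K_{\sigma P(\mathbf s_S)}$.

Let $\mu$ be the mean of the first $k$ entries of $\mathbf s_S$, and $\mu'$ the mean of the others. Call $S$ *critical* if $\mu=0$ and $\mu'>0$. Critical tuples have $P(\mathbf s_S)=1$. For uniform $\mathbf s$, a tuple is critical with probability
$$\omega=\tfrac12\tbinom k{k/2}2^{-k}\ge\tfrac1{2\sqrt{2k}}\ge50\cdot\tfrac{\sqrt\epsilon}{11}.$$

For a deterministic causal policy, let $\kappa$ be the first coordinate of $\mathbf u_1$ when $\mathbf w_0=\mathbf e_1$. This number does not depend on $\sigma$ or $\mathbf s$.

**Lemma 7.** The teacher is optimal for every $Q_S$. If $S$ is critical, no policy with $\sigma\kappa\le0$ is $\epsilon$-safe.

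*Proof.* The banks are memoryless, unaffected by the actions, and decoupled from the first three coordinates. The vectors $\mathbf c_j$ have disjoint supports. So the worst-case cost of the banks is
$$J_0=\tfrac43\big(\tfrac38-\xi\big)\max_j\mathbf c_j^\top W\mathbf c_j=\big(\tfrac38-\xi\big)\Big(1+\tfrac13\max\{|\mu|,-\mu'\}\Big),$$
and every policy costs at least $J_0$. If $S$ is critical, $J_0=\frac38-\xi$. Otherwise the maximum is at least $1/(k+1)$, and
$$J_0\ge\tfrac38-\xi+\tfrac1{9(k+1)}\ge\tfrac38+6\xi .$$

Now consider the first three coordinates. Exchanging coordinates 2 and 3 flips the signs of both $\sigma$ and $\kappa$, so assume $\sigma=1$. For $\lambda>\frac14$, define
$$\begin{aligned}f(\kappa,\lambda)&=\max_{w,w'}\Big[\tfrac14+\kappa^2+\tfrac14\big(\tfrac13+\kappa+\tfrac w{\sqrt2}\big)^2+\tfrac14\big(\tfrac13-\kappa+w'\big)^2-\lambda(w^2+w'^2)\Big]\\ &=\tfrac14+\kappa^2+\tfrac{\lambda}{4\lambda-1/2}\big(\tfrac13+\kappa\big)^2+\tfrac{\lambda}{4\lambda-1}\big(\tfrac13-\kappa\big)^2 .\end{aligned}$$
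In particular, $f(\kappa,\frac38)=\frac38-\frac\kappa4+\frac{17}8\kappa^2$.

Under the gain $\kappa\,\mathbf e_1\mathbf e_1^\top$, the cost of these coordinates is a sum of copies of one quadratic form, evaluated on the disjoint triples $(w_{t-1,1},w_{t,2},w_{t,3})$. By homogeneity, their worst-case cost is at most $\lambda$ whenever $f(\kappa,\lambda)\le\lambda$.

Since $\xi\le1/400$, we have $f(16\xi,\frac38)\le\frac38-2\xi$. Lowering $\lambda$ to $\frac38-\xi$ raises the two fractions by at most $\xi$ and $5\xi$, and they multiply squares smaller than $\frac16$. So $f(16\xi,\frac38-\xi)\le\frac38-\xi$. Also,
$$f(-16\xi,\tfrac38+6\xi)\le f(-16\xi,\tfrac38)\le\tfrac38+6\xi .$$
Thus $K_1$ always attains $J_0$, and $K_{-1}$ attains it on non-critical tasks. This proves that the teacher is optimal.

If a policy has $\kappa\le0$, then $f(\kappa,\frac38)\ge\frac38$. Take $\mathbf w_0=\mathbf e_1$ and $\mathbf w_1=w\mathbf e_2+w'\mathbf e_3$, with $w,w'$ the maximizers above. This disturbance shows that the policy costs at least $\frac38$. On a critical task, $\frac38=J^*+\xi>J^*+\epsilon$. ∎

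Let $h(S)=1$ if the student's policy for $Q_S$ has $\kappa>0$, and $h(S)=-1$ otherwise. By Lemma 7, a student with failure probability at most $\sqrt\epsilon/11$ satisfies
$$\Pr[S\text{ is critical and }h(S)\ne\sigma]\le\omega/50. \tag{6}$$

### D.2 Statistical Queries

Draw $\sigma$ and $\mathbf s$ uniformly. On the pairs $(Q_S,K_y)$, any query has the form $\varphi_0(S)+y\varphi_1(S)$ with $|\varphi_1|\le1$. For two tuples, $\mathbb E_{\mathbf s}[P(\mathbf s_S)P(\mathbf s_{S'})]=0$ unless the first $k$ indices of $S$ all occur in $S'$. Hence
$$\mathbb E_{\mathbf s}\Big(\mathbb E_S\big[\varphi_1(S)P(\mathbf s_S)\big]\Big)^2\le\Big(\frac{2k+1}N\Big)^k=:\theta .$$

Consider the run in which every query is answered by $\mathbb E\varphi_0$. Its queries and its output are independent of $(\sigma,\mathbf s)$, so in this run the event in (6) has probability $\omega/2$. By Markov's inequality and a union bound, all its answers are valid except with probability $q\theta/\tau^2$. Use the oracle that gives these answers whenever they are valid. Then (6) forces $q\theta/\tau^2\ge\omega/2-\omega/50$. This proves part 1.

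### D.3 Polynomial-Time Students

Suppose a polynomial-time student satisfies (6) using at most $\lfloor N^{c_0k}\rfloor-N$ tasks. We construct a distinguisher for labeled tuples $(S,y)$. Here $k$ is fixed and $N\to\infty$. Put $\vartheta=\omega\,2^{-2k-2}$.

1. Reserve $N$ examples. Draw a uniform $\sigma$, and train the student on the remaining examples, presented as $(Q_S,K_{\sigma y})$.
2. Tabulate $h$ on $\{1,\dots,N\}^{2k+1}$, setting $h=1$ on tuples with repeated indices. A *slice* is a vector $\mathbf v\in\{\pm1\}^N$ obtained by fixing all arguments of $h$ but one. There are polynomially many slices.
3. Accept if $\sigma\,\mathbb E_Sh(S)>0$. Also accept if, for some slice $\mathbf v$, the mean of $y\,v_{i_1}\cdots v_{i_{k+1}}$ over the reserved examples has absolute value at least $\omega\vartheta^{k+1}$.

Allowing repeated indices changes expectations over $S$ by $o(1)$, so below we treat the indices as independent.

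*Uniform labels.* The table $h$ is independent of $\sigma$, so the first test accepts with probability at most $\frac12$. The second accepts with probability $o(1)$, by Hoeffding's inequality and a union bound.

*Pseudorandom labels.* The student is trained on a genuine instance. With probability $1-o(1)$, the mean of $\mathbf s$ is $o(1)$. By (6) and Markov's inequality, with probability at least $0.9$, at most an $\omega/5$ fraction of tuples are critical and have $h\ne\sigma$. Suppose both events hold.

Let $\iota:\{\pm1\}^{2k+1}\to\{0,1\}$ be the indicator of criticality. Then
$$\mathbb E_S[\sigma h(S)\,\iota(\mathbf s_S)]\ge\omega-\tfrac25\omega-o(1)\ge\tfrac12\omega .$$
Expand $\iota$ in the Fourier basis. Its constant coefficient is $\omega$, and every coefficient has absolute value at most one. If the first test rejects, the constant term contributes nothing positive. So some nonempty set $T$ satisfies
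$$\Big|\mathbb E_S\Big[h(S)\prod_{j\in T}s_{i_j}\Big]\Big|\ge\vartheta .$$
Averaging over all arguments except one in $T$ yields a slice $\mathbf v$ whose correlation $\varrho=\langle\mathbf v,\mathbf s\rangle/N$ satisfies $|\varrho|\ge\vartheta$.

Conditionally on $i_{k+1}$, the majority in $P$ has mean $2\omega s_{i_{k+1}}+o(1)$. Therefore
$$\big|\mathbb E_S[P(\mathbf s_S)\,v_{i_1}\cdots v_{i_{k+1}}]\big|=2\omega|\varrho|^{k+1}+o(1).$$
The reserved tuples are independent of $\mathbf v$ and $\mathbf s$, so by Hoeffding's inequality the second test accepts with probability $1-o(1)$.

The distinguisher's advantage is at least $0.9-0.5-o(1)>\frac13$, which contradicts Assumption 2. Since $k=\Theta(1/\epsilon)$ and $m=2N+3$, part 2 follows. ∎
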